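# Geographical Load Balancing with General Service Times and Monotone Renewable Sources: the Mean Field Limit and its Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ datacenters that send each job to the idle site with the highest current renewable production. Neglia, Sereno and Bianchi obtained a mean field approximation, without error bounds, for exponential service times and two production levels. We allow any service distribution with finite mean, and independent sources that follow a stochastically monotone Markov chain with any finite number of levels. Arrivals are Poisson and the load is below one.

We prove that the fluid model has a unique solution, and that the system stays within $O(N^{-1/2})$ of it, with Gaussian tails, uniformly in time. This holds for time-varying, uniformly mixing sources, if the system starts with spare capacity and equilibrium residual service times. For constant parameters and irreducible sources, the fluid model has a unique, attracting equilibrium. The error in the stationary mean is then exponentially small if no level is saturated, of exact order $N^{-1/2}$ at finitely many critical loads, and of exact order $N^{-1}$ at all other loads. An example shows that without monotonicity an equilibrium can be unstable.

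## 1. Introduction

A federation of small datacenters can buy less energy from the grid by starting jobs where renewable production is currently high. The saving is hard to compute, because production changes while a job runs, and because the best sites may already be occupied.

Neglia, Sereno and Bianchi [1] analyzed this question for exponential service times of rate $\mu$ and sources that become sunny at rate $\nu_S$ and cloudy at rate $\nu_C$. They showed that, on bounded time intervals, the fraction of busy sunny datacenters approaches the solution set of a differential inclusion. At load $\rho<1$, its stationary value tends to

$$
\min\Big\{\frac{\nu_S}{\nu_S+\nu_C},\ \rho\,\frac{\nu_S+\mu}{\nu_S+\nu_C+\mu}\Big\}. \tag{1}
$$

They left uniqueness of the fluid trajectory open. Their simulations also showed that the approximation is worst where the two terms of (1) are equal.

A small example shows why the exponential assumption matters. Take $\rho=1/2$ and $\nu_S=\nu_C=\mu/2$. According to (1), federating saves 50% of the grid energy. We will see that the saving is about 63% for deterministic jobs of the same mean, and that it can be arbitrarily small for highly variable jobs.

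This paper extends the result of [1] to all service distributions with finite mean and to stochastically monotone sources with several levels. Such sources include all birth–death chains. Under the assumptions of Section 3, we prove uniqueness of the fluid trajectory and an error bound that does not deteriorate with time (Theorem 1). For constant parameters, we prove convergence to a unique equilibrium (Theorem 2) and identify three regimes for the stationary error (Theorem 3). To our knowledge, the error estimates are new even for the model of [1].

Section 2 discusses earlier work and Section 3 defines the system. Section 4 states and proves the theorems. Section 5 derives closed forms, treats correlated weather, and examines the role of monotonicity.

## 2. Related Work

Geographical load balancing with variable prices and renewable supply was studied as an optimization problem in [2, 3]. The stochastic model considered here comes from [1], whose analysis uses the differential inclusion limits of Gast and Gaujal [4].

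The stationary error bounds of Ying [5] and Gast [6] require a smooth drift, whereas priority dispatching makes the drift discontinuous. For Markovian restless bandits, priority policies were analyzed under a global attractor assumption by Weber and Weiss [7] and Verloop [8]. Under such an assumption, Gast, Gaujal and Yan [9] proved exponential accuracy at non-singular fixed points and showed that singular ones can give an error of order $N^{-1/2}$. Our critical loads are the analogue of their singular points. Here, however, service is non-preemptive and non-exponential, attraction is proved, and a third regime of order $N^{-1}$ appears.

The closest work in method is that of Wang and Chakraborty [10], who describe fluid limits of loss queues by a scalar reflection problem with a memory kernel. They prove existence, uniqueness, a Lipschitz bound that depends on the time horizon, and minimality of the regulator for nonincreasing kernels. With two levels and constant rates, our fluid equation is an instance of their problem. With more levels the kernel is a matrix whose entries are not monotone in time, and we need a bound independent of the horizon. Lemma 3 provides it. Its minimality statement is in the spirit of [10] and of orthant reflection [11], and its proof is a barrier argument of the kind used for obstacle problems.

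We also use the classical description of monotone chains through their duals [12, 13]. To control the central queue we use a bound of Gamarnik and Goldberg [14], together with a comparison with fewer servers as in [15].

## 3. Problem

There are $N$ datacenters, each serving one job at a time. Jobs arrive as a Poisson process of rate $N\lambda(t)$. Service times are i.i.d. and positive, with distribution $G$, tail $\bar G=1-G$ and mean $1/\mu<\infty$.

Each datacenter has a renewable source whose *level* lies in $\{0,\dots,K\}$. The sources are Markov chains with generator $Q(t)$, independent of each other and of the jobs. The functions $\lambda$ and $Q$ are deterministic and measurable.

An arriving job goes to an idle datacenter of highest level, with ties broken by index, and stays there until completion. If all datacenters are busy, it joins a central first-come first-served queue.

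For $1\le k\le K$, let $S_k(t)$ be the number of datacenters at level at least $k$. Among these, $B_k(t)$ are busy and $X_k(t)=S_k(t)-B_k(t)$ are idle. We make three assumptions.

**(A1) Spare capacity.** $\lambda(t)\le\bar\lambda<\mu$. At time 0 the levels and the set of busy datacenters are given, the queue is empty, and at most $N\bar\lambda/\mu$ datacenters are busy. Their residual service times are i.i.d. with the equilibrium tail $\bar G_e(t)=\mu\int_t^\infty\bar G$.

**(A2) Mixing.** $|Q_{ll}(t)|\le q$. From any level at any time $t$, a source is at level 0 at time $t+1$ with probability at least $\kappa>0$.

**(A3) Monotonicity.** The $K\times K$ matrix

$$
R_{kl}(t)=\sum_{i\ge k}\big(Q_{li}(t)-Q_{l-1,i}(t)\big),\qquad 1\le k,l\le K,
$$

has nonnegative off-diagonal entries.

Assumption (A3) is the usual condition for stochastic monotonicity [13]. It holds whenever sources jump only between adjacent levels. Assumption (A2) holds for every constant irreducible $Q$. The model of [1] has $K=1$ and exponential $G$. It satisfies all three assumptions when the initial busy fraction is bounded away from one. Our stationary results do not depend on the initial condition.

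We write $|\cdot|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Vector inequalities and positive parts are coordinatewise. The positive constants $c,C$ may change from line to line. They depend only on $K,G,\bar\lambda,q,\kappa$, and also on $Q,\lambda$ in the results for constant parameters. They never depend on $N$ or on time.

## 4. Fluid Model

### 4.1 The equations and the results

Let $\psi_{r,t}(l)\in\mathbb R^K$ have as its $k$-th entry the probability that a source at level $l$ at time $r$ is at level at least $k$ at time $t$. Let $\Phi_{t,r}$ be the matrix with columns $\psi_{r,t}(l)-\psi_{r,t}(l-1)$, $1\le l\le K$. The forward equation gives

$$
\partial_t\Phi_{t,r}=R(t)\Phi_{t,r},\qquad \Phi_{r,r}=I .
$$

Extend this evolution to negative times by setting $R(t)=-qI$ there. If $Q$ is constant, keep $R$ constant instead.

Assumption (A3) gives $\Phi_{t,r}\ge0$. We also have $-2q\le R_{kk}\le0$ and, for $r\ge0$, $\Phi_{t,r}\mathbf 1=\psi_{r,t}(K)-\psi_{r,t}(0)$. Together with (A2), these facts give a constant $\theta>0$ such that

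$$
e^{-2q(t-r)}\mathbf 1\le\Phi_{t,r}\mathbf 1\le\min\{1,Ce^{-2\theta(t-r)}\}\mathbf 1,\qquad r\le t. \tag{2}
$$

Let $\pi^0_l$ be the initial fraction of datacenters at level $l$, and $\beta_l$ the initial fraction that are busy at level $l$. For $t\ge0$ define

$$
s(t)=\sum_l\pi^0_l\psi_{0,t}(l),\qquad
a(t)=\bar G_e(t)\sum_l\beta_l\psi_{0,t}(l)+\int_0^t\lambda(r)\bar G(t-r)\psi_{r,t}(K)\,dr .
$$

Thus $s$ is the mean of $S/N$, and $a$ would be the mean of $B/N$ if every new job could start at level $K$. If instead jobs start below level $k$ at rate $v_k$, we must subtract from $a$ the quantity

$$
\mathcal Hv(t)=\int_{-\infty}^t\bar G(t-r)\Phi_{t,r}v(r)\,dr .
$$

**Definition.** Let $d,v:\mathbb R\to\mathbb R^K$ be bounded and measurable. We call $v$ *feasible for $d$* if $v\ge0$ and $\mathcal Hv\ge d$ everywhere. We call it a *solution for $d$* if, in addition, $v_k\,(\mathcal Hv-d)_k=0$ almost everywhere for each $k$.

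The fluid model asks for a solution $v$ for $d=a-s$, with $d=v=0$ at negative times. The fluid counterparts of $B/N$ and $X/N$ are

$$
b=a-\mathcal Hv,\qquad x=s-b=\mathcal Hv-d .
$$

**Theorem 1.** *Under (A1)–(A3), the fluid model has a solution, unique up to null sets. The trajectory $b$ is Lipschitz in the initial fractions, uniformly in time. For all $N$, $t\ge0$ and $\varepsilon>0$,*

$$
\mathbb P\Big(\sup_{t\le r\le t+1}|B(r)/N-b(r)|>\varepsilon\Big)\le Ce^{-cN\varepsilon^2}.
$$

By a union bound, the approximation is therefore uniform on horizons of length $e^{o(N)}$.

In the next two theorems, $Q$ is constant, irreducible and satisfies (A3), and $\lambda\in(0,\mu)$ is constant. Let $\pi$ be the stationary law of $Q$, and put

$$
s^*_k=\sum_{l\ge k}\pi_l,\quad
a^*=\lambda\int_0^\infty\bar G(y)\psi_{0,y}(K)\,dy,\quad
d^*=a^*-s^*,\quad
H=\int_0^\infty\bar G(y)e^{Ry}dy .
$$

An *equilibrium* is a vector $v^*$ such that

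$$
v^*\ge0,\qquad x^*:=Hv^*-d^*\ge0,\qquad v^*_kx^*_k=0\ \text{ for all }k. \tag{3}
$$

Set $b^*=s^*-x^*$. We call $\lambda$ *critical* if $v^*_k=x^*_k=0$ for some $k$. Extending the terminology of [1], a non-critical rate is *load-limited* if $v^*=0$ and *renewables-limited* otherwise.

**Theorem 2.** *For such constant parameters, the equilibrium exists and is unique, and $b(t)\to b^*$ for all initial fractions allowed by (A1). In steady state,*

$$
\mathbb P(|B/N-b^*|>\varepsilon)\le Ce^{-cN\varepsilon^2}\qquad(\varepsilon>0).
$$

*For given $Q$ and $G$, at most $K$ values of $\lambda$ are critical.*

**Theorem 3.** *In the setting of Theorem 2, let $e_N=|\mathbb EB/N-b^*|$ in steady state. For all sufficiently large $N$:*

1. *if $\lambda$ is load-limited, then $e_N\le Ce^{-cN}$;*
2. *if $\lambda$ is renewables-limited, then $c/N\le e_N\le C/N$;*
3. *if $\lambda$ is critical, then $c/\sqrt N\le e_N\le C/\sqrt N$.*

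We begin with the number of jobs, which does not depend on the sources. We then write the finite system as a perturbed fluid model and bound the effect of the perturbation.

### 4.2 The number of jobs

**Lemma 1.** *For every $t\ge0$, the probability that all datacenters are busy at some time in $[t,t+1]$ is at most $Ce^{-cN}$.*

*Proof.* Fix $\alpha\in(\bar\lambda/\mu,1)$, and set $n=\lceil\alpha N\rceil$ and $\varepsilon=(1-\alpha)/4$. By monotonicity of the Kiefer–Wolfowitz recursion, the number of jobs $J(t)$ can only increase if we remove servers or add jobs. It is therefore dominated by the number of jobs in an $M/G/n$ queue of arrival rate $N\bar\lambda$ that starts with $n$ jobs having independent equilibrium residual times. Theorem 3 of [14] applies to that queue and gives

$$
\mathbb P(J(t)>n+\varepsilon N)\le\mathbb P\Big(\sup_{r\ge0}\Big[\Lambda(r)-\sum_{i=1}^nD_i(r)\Big]>\varepsilon N\Big). \tag{4}
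$$

Here $\Lambda$ is a Poisson process of rate $N\bar\lambda$, the $D_i$ are stationary renewal processes with interval law $G$, and all are independent.

Choose $\eta\in(0,1)$ with $\alpha(1-\eta)^2\mu>(1+\eta)\bar\lambda$. By the strong law, there is a $T>0$ such that each event

$$
\{D_i(r)\ge(1-\eta)\mu r\text{ for all }r\ge T\}
$$

has probability at least $1-\eta/2$. Except with probability $Ce^{-cN}$, at least $(1-\eta)n$ of these independent events occur, and $\Lambda(r)\le(1+\eta)N\bar\lambda r$ for all $r\ge T$. The bracket in (4) is then nonpositive for $r\ge T$.

On $[0,T]$, take a grid $(r_j)$ of mesh $\varepsilon/(2\bar\lambda)$. On each cell the bracket is at most $\Lambda(r_{j+1})-\sum_iD_i(r_j)$, whose mean is at most $\varepsilon N/2$. Chernoff's bound now shows that (4) is at most $Ce^{-cN}$.

Apply this estimate on a grid of the same mesh in $[t,t+1]$. Except with probability $Ce^{-cN}$, each cell receives at most $\varepsilon N$ arrivals, and $J\le n+2\varepsilon N$ throughout the interval. This is less than $N$ for large $N$. ∎

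### 4.3 The finite system as a perturbed fluid model

For $t\ge0$ define

$$
V_k(t)=\lambda(t)\,1\{X_k(t)=0\},\qquad \xi(t)=\mathcal HV(t)-d(t)-X(t)/N, \tag{5}
$$

and set both to zero for $t<0$. By construction, **$V$ is a solution for $d+\xi$** on every sample path. Moreover,

$$
N\xi=\big[B-N(a-\mathcal HV)\big]-\big[S-Ns\big],\qquad |\xi|\le C. \tag{6}
$$

**Lemma 2.** *For all $t\ge0$, $\varepsilon>0$ and $1/N\le h\le1$:*

- *(a) $|\mathbb E\xi(t)|\le Ce^{-cN}$;*
- *(b) $\mathbb P(\sup_{[t,t+1]}|\xi|>\varepsilon)\le Ce^{-cN\varepsilon^2}$;*
- *(c) $\mathbb E\sup_{t\le r\le t+h}|\xi(r)-\xi(t)|^4\le C(h/N)^2$.*

*The same bounds hold for $S/N-s$.*

*Proof.* **Construction.** Give each arrival at time $r$ an independent mark. It consists of the service time $\sigma$ and, for each level $l$, a source trajectory started from $l$ at time $r$. If the job starts immediately at level $l$, its source follows trajectory $l$ until completion. Initial jobs carry trajectories in the same way. At all other times the sources use separate randomness. By the Markov property, this construction has the required law.

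Let $\ell(r)$ be the highest idle level just before $r$, with $\ell(r)=0$ if no datacenter is idle. This process is predictable for the marked arrival process. Fix $k$, and associate with an arrival at $r$ the path

$$
t\longmapsto1\{r\le t<r+\sigma,\ \text{trajectory }\ell(r)\text{ is at level}\ge k\text{ at time }t\}.
$$

Define paths for the initial jobs similarly, and let $\hat B_k(t)$ be the sum of all paths. It differs from $B_k(t)$ only through jobs that had to wait.

For $l\ge1$, we have $\ell(r)<l$ exactly when $X_l(r-)=0$. Telescoping therefore gives, for almost every $r$,

$$
\lambda(r)\psi_{r,t}(\ell(r))=\lambda(r)\psi_{r,t}(K)-\Phi_{t,r}V(r).
$$

Consequently, for fixed $t$, the variable $Y(t)=\hat B_k(t)-N(a-\mathcal HV)_k(t)$ is a centered sum of independent indicators plus a compensated Poisson integral of a predictable indicator. The compensator of that integral is at most $N\bar\lambda/\mu$. In particular, $\mathbb EY(t)=0$.

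**Fluctuations.** Consider the number of paths that are not constant on $[t,t+h]$. For the arriving jobs, this count has compensator at most $(2\bar\lambda+q\bar\lambda/\mu)Nh$, since a path changes only by an arrival, a completion, or a level change during service. For the initial jobs its mean is at most $(\mu+q)Nh$, since the residual law has density at most $\mu$.

Bernstein's inequality for martingales with jumps bounded by one gives, for $p\ge4$ and every $h>0$,

$$
\|Y(t)\|_{L^p}\le C(\sqrt{pN}+p),\qquad
\|Y(t+h)-Y(t)\|_{L^p}\le C(\sqrt{pNh}+p).
$$

The oscillation of $Y$ on $[t,t+h]$ is at most the number of nonconstant paths plus $CNh$. Its $L^p$ norm is thus at most $C(Nh+p)$.

If $Nh>p$, halve the interval repeatedly until the cell length lies in $(p/(2N),p/N]$. At stage $i$, the largest increment over a cell has $L^p$ norm at most $C2^{i/p}\sqrt{pNh2^{-i}}$. At the last stage, the same bound holds for the largest oscillation within a cell. Summing over $i$, and including the case $Nh\le p$, we get

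$$
\Big\|\sup_{t\le r\le t+h}|Y(r)-Y(t)|\Big\|_{L^p}\le C(\sqrt{pNh}+p).
$$

Taking $p=4$ gives (c) for $Y/N$. Markov's inequality with $p=cN\varepsilon^2$ gives (b) for $Y/N$ and bounded $\varepsilon$, the bound being trivial when this $p$ is below 4. By (6), only bounded $\varepsilon$ matters. The same argument applies to $S_k-Ns_k$, a centered sum of independent indicator paths with jump rates at most $q$.

**Delayed jobs.** Let $Z$ count the delayed jobs whose true service interval, or whose fictitious interval $[r,r+\sigma)$, meets $[t,t+1]$. Then $|B_k-\hat B_k|\le Z$ on $[t,t+1]$.

The number of arrivals and service starts in a unit interval has second moment at most $CN^2$. Indeed, the starts at one datacenter are dominated by one plus a renewal count. A delayed job can arrive or start only at a time when all datacenters are busy. By Lemma 1 and Cauchy–Schwarz, the expected number of delayed jobs that arrive or start in a given unit interval is at most $Ce^{-cN}$.

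A job's service time is independent of its arrival and start times. Hence

$$
\mathbb EZ\le Ce^{-cN}\sum_{j\ge0}\bar G(j)\le Ce^{-cN}.
$$

With (6), this proves (a). It also proves (b) and (c), because $\xi$ is bounded and $\mathbb P(Z\ne0)\le Ce^{-cN}$. ∎

### 4.4 Comparison and convergence

To compare two solutions, we transport the rates $v$ forward by $\Phi$ as if jobs never ended. Define

$$
\mathcal Mv(t)=\int_{-\infty}^t\Phi_{t,r}v(r)\,dr,\qquad
\Gamma m(t)=\int_0^\infty\Phi_{t,t-y}m(t-y)\,G(dy).
$$

For $m=\mathcal Mv$, the evolution property of $\Phi$ and Fubini's theorem give

$$
v=\dot m-Rm\quad\text{a.e.},\qquad \mathcal Hv=m-\Gamma m. \tag{7}
$$

Both right-hand sides obey a maximum principle, since $R$ has nonnegative off-diagonal entries and $\Gamma$ is a positive operator with $\Gamma\mathbf 1\le\mathbf 1$. Write

$$
\|g\|_t=\sup_{r\le t}e^{-\theta(t-r)}|g(r)| .
$$

**Lemma 3.** *If $v$ is a solution for $d$ and $\hat v$ is feasible for $\hat d$, then for every $T$,*

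$$
\mathcal Mv(T)\le\mathcal M\hat v(T)+C\|(d-\hat d)^+\|_T\,\mathbf 1. \tag{8}
$$

*If both are solutions, then*

$$
|\mathcal M(v-\hat v)(T)|+|\mathcal H(v-\hat v)(T)|\le C\|d-\hat d\|_T. \tag{9}
$$

*The hypotheses are needed only on $(-\infty,T]$.*

*Proof.* Let $f(t)=e^{-\theta t}\mathbf 1$. By (2), the integrals defining $\mathcal Mf$ and $\mathcal Hf$ converge, (7) applies to $f$, and

$$
c_1f\le\mathcal Hf\le\mathcal Mf\le Cf,\qquad c_1=\int_0^\infty\bar G(y)e^{-2qy}dy>0 .
$$

Fix $\varepsilon>0$. Put $\Delta=e^{\theta T}\|(d-\hat d)^+\|_T$ and $u=\hat v+c_1^{-1}(\Delta+\varepsilon)f$. Then $u\ge0$ and $\mathcal Hu\ge d+\varepsilon f$ on $(-\infty,T]$.

The function $z=\mathcal M(v-u)$ is locally absolutely continuous, and it is negative at all sufficiently negative times. We claim that $z\le0$ up to time $T$. Otherwise, the time $t_0=\inf\{t:z(t)\not\le0\}$ is finite and smaller than $T$, and $z\le0$ up to $t_0$. Let $\eta=\varepsilon e^{-\theta T}$. By continuity there is a $t_1\in(t_0,T]$ such that $z\le\eta\mathbf 1$ up to $t_1$. Then $\Gamma z\le\eta\mathbf 1$ up to $t_1$ as well.

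For almost every $t\le t_1$ with $v_k(t)>0$, we have $(\mathcal Hv)_k(t)=d_k(t)$, so (7) gives

$$
z_k(t)=(\Gamma z)_k(t)+(\mathcal Hv-\mathcal Hu)_k(t)\le\eta-\varepsilon e^{-\theta t}\le0 .
$$

Thus, almost everywhere on $\{t\le t_1:z_k(t)>0\}$, we have $v_k=0$ and

$$
\dot z_k\le(Rz)_k\le C|z^+|,
$$

where the last step uses (A3). Gronwall's inequality gives $z^+=0$ on $[t_0,t_1]$, a contradiction.

The claim gives (8) on letting $\varepsilon\downarrow0$. Exchanging the two solutions gives the bound on $\mathcal M$ in (9). The bound on $\mathcal H$ follows from (2), (7) and $\|g\|_{T-y}\le e^{\theta y}\|g\|_T$. ∎

*Proof of Theorem 1.* Uniqueness follows from (9) and (7). Lipschitz dependence also follows from (9), because $a$ and $s$ are affine in the initial fractions, with bounded coefficients.

For existence, take a sequence of systems whose initial fractions converge to the given ones. By Lemma 2(b) and Borel–Cantelli, we can choose sample paths along which $\xi^N\to0$ locally uniformly. Along a subsequence, $V^N$ converges weak-* in $L^\infty$ to some $v\ge0$. Then $\mathcal HV^N\to\mathcal Hv$ pointwise. Hence $X^N/N\to x:=\mathcal Hv-d\ge0$ pointwise and boundedly, and

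$$
\int_0^Tv_kx_k=\lim_N\int_0^TV^N_kX^N_k/N=0\qquad\text{for all }T.
$$

So $v$ is a solution. It inherits from the finite systems the order relations

$$
0\le v_1\le\dots\le v_K\le\lambda,\qquad x_1\ge\dots\ge x_K. \tag{10}
$$

Next, split the past into unit intervals and apply Lemma 2(b). For $N\varepsilon^2\ge1$,

$$
\mathbb P(\|\xi\|_t>\varepsilon)\le\sum_{j\ge0}C\exp(-cN\varepsilon^2e^{2\theta j})\le Ce^{-cN\varepsilon^2}, \tag{11}
$$

and the final bound is trivial for $N\varepsilon^2<1$. Finally,

$$
B/N-b=(S/N-s)+\xi-\mathcal H(V-v).
$$

By (9), the last term is at most $C\|\xi\|_{t+1}$ in norm on $[t,t+1]$. Lemma 2 and (11) complete the proof. ∎

### 4.5 The equilibrium

From now until the end of Section 4, the parameters are as in Theorem 2. Put $\Gamma_0=\int e^{Ry}G(dy)$. By (2), the eigenvalues of $R$ have negative real part, so those of $\Gamma_0$ have modulus less than one. Thus $H=(I-\Gamma_0)(-R)^{-1}$ is invertible. We also use the matrices

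$$
U=\int_0^\infty\bar G(y)e^{Qy}dy,\qquad P=\int_0^\infty e^{Qy}G(dy).
$$

The matrix $P$ is stochastic and has positive entries.

An $M/G/N$ queue with load below one empties repeatedly, with finite mean cycle length [16, Chapter XII]. The levels of the sources at these instants form a finite Markov chain with positive transition probabilities. Our system therefore regenerates when it empties with all sources at level 0. These cycles have finite mean and an absolutely continuous length distribution. Hence the time-shifted process converges in total variation to a stationary process [16, Chapter VI], which is the steady state in the theorems.

*Proof of Theorem 2.* Let $v$ be the fluid solution and $m=\mathcal Mv$. Since $d$ is bounded and tends to $d^*$, we have $\sup_{h\ge0}\|d(\cdot+h)-d\|_t\to0$ as $t\to\infty$. Applying (9) to $v$ and its shifts shows that $m(t)$ has a limit $m^*$. By (7),

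$$
\int_t^{t+1}v\to v^*:=-Rm^*\ge0,\qquad x(t)\to(I-\Gamma_0)m^*-d^*=Hv^*-d^*\ge0 .
$$

If $x^*_k>0$, then eventually $v_k=0$ almost everywhere, so $v^*_k=0$. This proves (3).

Any equilibrium, viewed as a constant function on $\mathbb R$, is a solution for the constant $d^*$. It is therefore unique by (9). Letting $t\to\infty$ in Theorem 1 gives the stationary concentration bound.

It remains to show that, for each $k$, at most one $\lambda$ satisfies $v^*_k=x^*_k=0$. Set $u_l=v^*_{l+1}-v^*_l$ for $0\le l\le K$, with $v^*_0=0$ and $v^*_{K+1}=\lambda$. Summation by parts gives $b^*_j=\sum_{i\ge j}(uU)_i$. By (10), the row vector $u$ is supported on $F=\{k,\dots,K\}$, and $uU=\pi$ on $F$. Since $\lambda=\sum_lu_l$, it suffices to prove that the submatrix $U_{FF}$ is invertible.

Suppose the column vector $f$ is supported on $F$ and $Uf=0$ on $F$. Changing its sign if needed, assume $\pi f\ge0$. Write $f=(\pi f)\mathbf 1-Q\varphi$. Then

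$$
Uf=(\pi f/\mu)\mathbf 1+\varphi-P\varphi .
$$

If $\varphi$ attains its maximum at $l\notin F$, then $(Q\varphi)_l=\pi f\ge0$, so every state reachable from $l$ in one jump is also a maximizer. By irreducibility, some maximizer $l$ lies in $F$. There $\varphi_l\le(P\varphi)_l$, and positivity of $P$ forces $\varphi$ to be constant. Hence $f$ is constant. As $0\notin F$, it is zero. ∎

### 4.6 Accuracy in steady state

*Proof of Theorem 3.* Take the stationary system on the whole time axis, and define $V$ and $\xi$ by (5) with $d=d^*$. Then $V$ is a solution for $d^*+\xi$. Lemmas 1 and 2 carry over by letting $t\to\infty$, because the shifted process converges in total variation, $d(t)\to d^*$, and the kernel of $\mathcal H$ decays exponentially.

Put $\bar v=\mathbb EV(0)$ and $\bar m=\mathbb E\mathcal MV(0)=(-R)^{-1}\bar v$. Since $\mathbb ES/N=s^*$,

$$
b^*-\mathbb EB/N=\mathbb EX/N-x^*=H(\bar v-v^*)-\mathbb E\xi(0)
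=(I-\Gamma_0)(\bar m-m^*)-\mathbb E\xi(0). \tag{12}
$$

**Upper bounds in cases 1 and 2.** The constant $\bar v$ is feasible for $d^*+\mathbb E\xi(0)$. By (8) and Lemma 2(a),

$$
m^*\le\bar m+Ce^{-cN}\mathbf 1. \tag{13}
$$

For the opposite inequality, we build a feasible function that depends linearly on a Lipschitz majorant of the truncated noise. Linearity makes the fluctuations of order $N^{-1/2}$ cancel in expectation.

Let $\mathcal A=\{k:v^*_k>0\}$. As $\lambda$ is not critical, $x^*_k>0$ for $k\notin\mathcal A$. For bounded continuous $g$, consider the equations

$$
\begin{aligned}
\zeta_k&=(\Gamma\zeta)_k+g_k &&(k\in\mathcal A),\\
\zeta_k(t)&=\int_0^\infty e^{R_{kk}y}\sum_{l\ne k}R_{kl}\zeta_l(t-y)\,dy &&(k\notin\mathcal A).
\end{aligned} \tag{14}
$$

The second line says that $(\dot\zeta-R\zeta)_k=0$. The vector $w=(-R)^{-1}\mathbf 1$ is positive. From $Rw=-\mathbf 1$ we get $R_{kk}<0$ and $\sum_{l\ne k}R_{kl}w_l<|R_{kk}|w_k$. Also $\Gamma_0w=w-H\mathbf 1<w$.

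The right side of (14) is thus a contraction in the norm $\sup_{t,k}|\zeta_k(t)|/w_k$. By the Neumann series, the solution $\zeta=\mathcal Tg$ is the convolution of $g$ with a fixed finite matrix-valued measure. If $\mathcal A$ is empty, then $\mathcal T=0$.

Let $\bar\xi$ be $\xi$ with each coordinate truncated to $[-\varepsilon,\varepsilon]$, and define

$$
g_k(t)=\sup_{r\in\mathbb R}\{\bar\xi_k(r)-2\varepsilon|t-r|\},\qquad
\zeta=\mathcal Tg,\qquad \hat v=v^*+\dot\zeta-R\zeta .
$$

The process $g$ is stationary and $2\varepsilon$-Lipschitz, with $g\ge\bar\xi$ and $|g|\le\varepsilon$. Hence $|\zeta|$ and $|\dot\zeta|$ are bounded by $C\varepsilon$, with $C$ independent of $\varepsilon$. (Set $\hat v=v^*$ on the null set where $\dot\zeta$ is undefined.) We have $\mathcal M\hat v=m^*+\zeta$, and therefore

$$
\mathcal H\hat v-d^*-g=x^*+\zeta-\Gamma\zeta-g .
$$

Fix $\varepsilon$ small enough, independently of $N$. Then this expression is zero on $\mathcal A$ and positive off $\mathcal A$, while $\hat v$ is positive on $\mathcal A$ and zero off $\mathcal A$. So $\hat v$ is feasible for $d^*+g$, and (8) gives, on every sample path,

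$$
\mathcal MV(0)\le m^*+\zeta(0)+C\|\xi-\bar\xi\|_0\mathbf 1 .
$$

By Lemma 2(b) and boundedness of $\xi$, we have $\mathbb E\|\xi-\bar\xi\|_0\le Ce^{-cN}\sum_{j\ge0}e^{-\theta j}$. In case 1, $\zeta=0$, so (12) and (13) give the result.

In case 2, stationarity gives $|\mathbb E\zeta(0)|\le C|\mathbb Eg(0)|$. Let $\omega(h)=\sup_{|r|\le\min(h,1)}|\xi(r)-\xi(0)|$. Only $|r|\le1$ matters in the supremum defining $g(0)$, so

$$
0\le g_k(0)-\bar\xi_k(0)\le\omega(1/N)+\sum_{i\ge0:\ h_i<1}\big(\omega(2h_i)-2\varepsilon h_i\big)^+,\qquad h_i=2^i/N .
$$

By Lemma 2(c), the first term has mean at most $C/N$. The $i$-th summand has mean at most

$$
\frac{\mathbb E\,\omega(2h_i)^4}{(2\varepsilon h_i)^3}\le\frac{C}{N^2h_i}=\frac{C2^{-i}}N .
$$

Since $|\mathbb E\bar\xi(0)|\le Ce^{-cN}$, we obtain $|\mathbb Eg(0)|\le C/N$. Thus $\bar m\le m^*+(C/N)\mathbf 1$, and (12) and (13) give $e_N\le C/N$.

**Lower bound in case 2.** By (10), $v^*_K>0$, so $x^*_K=0$ and $e_N\ge\mathbb EX_K/N$.

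Jobs complete at rate $N\lambda$. Each ends at level $K$ with probability at least $\min_lP_{lK}>0$. Such a completion increases $X_K$ unless a waiting job takes over. By Lemma 1, waiting jobs enter service at rate at most $CNe^{-cN}$. So $X_K$ increases at mean rate at least $cN$ for large $N$.

On the other hand, $X_K$ decreases at mean rate at most

$$
N\lambda\,\mathbb P(X_K>0)+q\,\mathbb EX_K\le(N\lambda+q)\,\mathbb EX_K .
$$

The two rates are equal in steady state, so $\mathbb EX_K\ge c$.

**Case 3.** The upper bound follows by integrating the tail bound of Theorem 2. For the lower bound, take $k$ with $v^*_k=x^*_k=0$. By (12) and invertibility of $H$, it suffices to show that $\bar v_k\ge c/\sqrt N$. We do so by a change of measure.

Start the system empty at time 0. Compare it with a system, marked by primes, whose arrival rate parameter is $\lambda+\delta$ on $[T,T+h]$ and $\lambda$ elsewhere. Here $\delta=L/\sqrt N$, and the constants $h\le1$ and $L$ are chosen below. For large $N$, both systems satisfy (A1) with $\bar\lambda=(\lambda+\mu)/2$. The constants in (8), (9) and (11) are then independent of $L$, $T$ and $h$.

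We have $d'=d$ up to time $T$, and

$$
(d'-d)(T+y)=\delta\int_0^y\bar G(r)\psi_{0,r}(K)\,dr,\qquad0\le y\le h .
$$

Let $z=\mathcal M(v'-v)$, where $v$ and $v'$ are the two fluid solutions. By Lemma 3, $z=0$ up to $T$, and $0\le z\le C\delta h\mathbf 1$ on $[T,T+h]$. Since $x'-x=z-\Gamma z-(d'-d)$, with $x'\ge0$ and $\Gamma z\ge0$,

$$
z_k(T+h)\ge(d'-d)_k(T+h)-x_k(T+h).
$$

As $r\downarrow0$, $\bar G(r)\psi_{0,r}(K)\to\mathbf 1$. For small $h$, (7) therefore gives

$$
\int_T^{T+h}v'_k\ \ge\ z_k(T+h)-\int_T^{T+h}(Rz)_k\ \ge\ \delta\big(\tfrac34h-Ch^2\big)-x_k(T+h).
$$

Fix such an $h$ with $Ch\le1/4$. Since $x_k(t)\to x^*_k=0$, for each $N$ the integral is at least $\delta h/4$ for all large $T$.

By (7), (9) and (11), the variable $\big|\int_T^{T+h}(V'_k-v'_k)\big|$ has mean at most $C_1/\sqrt N$, with $C_1$ independent of $L$ and $T$. Choose $L$ so that $Lh/4=2C_1+1$. By Markov's inequality, the event

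$$
\mathcal E=\Big\{\int_T^{T+h}1\{X_k(t)=0\}\,dt\ge\frac1{\mu\sqrt N}\Big\}
$$

has probability at least $1/2$ in the primed system.

The likelihood ratio of the two Poisson arrival processes has second moment $\exp(Nh\delta^2/\lambda)\le e^{L^2/\lambda}$ under the original law. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge\frac14e^{-L^2/\lambda}$ in the original system. Hence

$$
\int_T^{T+h}\mathbb P(X_k(t)=0)\,dt\ge c/\sqrt N .
$$

Letting $T\to\infty$ with $N$ fixed gives $\bar v_k\ge c/\sqrt N$. ∎

## 5. Exploiting the model

### 5.1 Two levels

Let $K=1$ and $\nu=\nu_S+\nu_C$. Then $R=-\nu$, $s^*=\nu_S/\nu$ and $\psi_{0,y}(1)=s^*+(1-s^*)e^{-\nu y}$. With $\rho=\lambda/\mu$, solving (3) gives

$$
b^*=\min\big\{s^*,\ \rho\,(s^*+(1-s^*)\phi)\big\},\qquad
\phi=\frac\mu\nu\Big(1-\int_0^\infty e^{-\nu y}G(dy)\Big). \tag{15}
$$

For exponential service, $\phi=\mu/(\mu+\nu)$ and we recover (1). The critical load is the one at which the two terms are equal. Theorem 3 thus accounts for the loss of accuracy observed there in [1].

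The grid energy used per datacenter is $\rho(1-s^*)$ without federation, and $\rho-b^*$ in a large federation. The relative saving is

$$
\min\Big\{\phi,\ \frac{s^*(1-\rho)}{\rho(1-s^*)}\Big\}.
$$

For a given mean, Jensen's inequality shows that deterministic jobs maximize $\phi$. If almost all jobs are very short and a few are very long, $\phi$ is arbitrarily close to zero. This gives the figures in the introduction.

The value (15) also bounds the performance of every non-preemptive rule that knows neither service times nor future levels. Under such a rule, a job spends an expected time at most $a^*/\lambda$ on renewable power. The long-run mean of $B/N$ is therefore at most $\min\{s^*,a^*\}=b^*$ for every $N$. So, for two levels, the upper bounds of Theorem 3 also bound the optimality gap of priority dispatching within this class.

For exponential service, the fluid equation reads

$$
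\dot b=\lambda-v-(\mu+\nu)b+\nu_Sj,\qquad \frac{dj}{dt}=\lambda-\mu j,
$$

where $j$ is the busy fraction, $b\le s$, $0\le v\le\lambda$, and $v=0$ when $b<s$. This is the differential inclusion of [1]. Theorem 1 proves the uniqueness conjectured there whenever $j(0)<1$.

### 5.2 Correlated sources

Suppose that a common weather process, independent of the jobs, selects $Q(t)$ from $n$ irreducible generators satisfying (A3). Suppose also that the sources are conditionally independent given the weather.

In each unit interval, one generator is active for a total time of at least $1/n$. With probability bounded away from zero, a source follows a path to level 0 during that time and makes no other jump. So (A2) holds with the same constants for all weather paths.

Theorem 1 therefore applies conditionally on the weather, with deterministic constants. It does not require the separation of time scales used in [1].

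### 5.3 The role of monotonicity

Under (A3), Lemma 3 shows that $v^*$ is the only solution for $d^*$ on $(-\infty,0]$. Without (A3), a solution can emerge from an equilibrium and move away from it.

**Proposition 4.** *There are an irreducible $Q$, a deterministic service time, a rate $\lambda<\mu$ and a non-critical equilibrium $v^*$ with the following property. Some nonconstant solution for $d^*$ on $(-\infty,0]$ tends to $v^*$ as $t\to-\infty$.*

*Proof.* Arrange $3n$ levels on a directed cycle, with the top level $K=3n-1$ placed $n$ steps after level $K-1$. Let a source advance along the cycle at rate $n$, and let every job last $7/2$.

As $n\to\infty$, the time taken by $jn+1$ steps concentrates at $j$. It follows that $nU_{KK}\to2$, $nU_{K,K-1}\to1$, and

$$
\chi_n(z):=n\int_0^{7/2}e^{-zy}\big[(e^{Qy})_{KK}-(e^{Qy})_{K-1,K}\big]dy\ \longrightarrow\ 1-e^{-z}+e^{-3z}
$$

locally uniformly in $z\in\mathbb C$. The bracket equals $(e^{Ry})_{KK}$, so $nH_{KK}=\chi_n(0)\to1$.

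The polynomial $y^3-y+1$ has a real root below $-1$, and the product of its roots is $-1$. It therefore has a nonzero root of modulus less than one. By Hurwitz's theorem, $\chi_n$ has a zero $z_0$ with $\operatorname{Re}z_0>0$ for large $n$. Fix such a large $n$.

The strong Markov property and symmetry give $U_{Ki}\le U_{ii}=U_{KK}$ for all $i$, and the inequality is strict for $i=K-1$. At the rate $\lambda_0=1/(3nU_{KK})$ we thus have $d^*_K=0$ and $d^*_k<0$ for $k<K$. The corresponding load is close to $7/12$.

Take $\lambda$ slightly above $\lambda_0$, and let $\mathbf e_K$ be the last coordinate vector. Then $v^*=(d^*_K/H_{KK})\mathbf e_K$ satisfies (3), with $v^*_K>0$ and $x^*_k>0$ for $k<K$. Put

$$
v(t)=v^*+\varepsilon\operatorname{Re}(e^{z_0t})\,\mathbf e_K,\qquad t\le0 .
$$

Since $\chi_n(z_0)=0$, the $K$-th coordinate of $\mathcal Hv-d^*$ vanishes. For small $\varepsilon>0$, its other coordinates and $v_K$ remain positive. Hence $v$ is the required solution. ∎

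This example concerns the fluid equation. We do not determine the stationary behavior of the corresponding finite systems.

## 6. Conclusions

For Poisson arrivals at load below one and stochastically monotone sources, the mean field analysis of priority dispatching extends to any finite number of production levels and any service distribution with finite mean. Under (A1)–(A3), one comparison principle gives both uniqueness of the fluid trajectory and an error bound uniform in time.

For constant parameters and irreducible sources, the stationary mean error is exponentially small in the load-limited regime, of exact order $1/N$ in the renewables-limited regime, and of exact order $1/\sqrt N$ at the critical loads. The leading constants, and the behavior of large systems with non-monotone sources, remain open.
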